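\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Worst-Case Berry--Esseen Rates for Lag Martingale Difference Sequences: The Cost of a Single Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

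\begin{document}
\maketitle

\begin{abstract}
Dempsey and Huch proved central limit theorems (CLTs) for lag-$p$ martingale differences, identifying the limiting variance through a sum $\Psi_n$ of lagged conditional variances and covariances.
We study the error of the Gaussian approximation when $\Psi_n$ equals the identity almost surely.
For scalar variates bounded by a sufficiently large constant times $n^{-1/2}$, the worst-case error at lag one has exact order $n^{-1/4}$, whereas Bolthausen's bound at lag zero is $n^{-1/2}\log n$.
More generally, take $n$ variates in $\R^d$ with lag $p\geq1$ and average $r$-th moment at most $\epsilon^r$, where $2<r<\infty$, $n\geq21p$, and $np\epsilon^2\geq700d$.
Up to constants depending only on $r$, the worst-case error over convex sets is
\[
\min\big\{1,\ d^{1/4}p\,\epsilon\,(n/p)^{1/\min(r,4)}\big\}^{r/(r+1)}.
\]
For bounded vectors, the formula with $r=\infty$ holds up to a logarithmic factor.
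As an application, we construct fair-coin switchback experiments of length $T$, with bounded outcomes and a nonrandom oracle variance, in which the one-sided oracle test for the lag-one effect overrejects by order $T^{-1/4}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{DH} (hereafter, DH) recently developed limit theory for adapted variates $X_1,\ldots,X_n$ that are centered given the information available $p+1$ steps earlier.
Such variates arise as estimation errors for lagged treatment effects in the time series experiments of \citet{BS}.
DH show that the sum $S_n$ is asymptotically mixed Gaussian under a moment condition, provided that a certain matrix $\Psi_n$ converges.
This matrix adds up lagged conditional variances and covariances.
At $p=0$, it is the usual martingale bracket.

These results come without rates, but the martingale case suggests what to expect.
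If $p=0$, $\Psi_n=1$ almost surely, and the variates are uniformly $O(n^{-1/2})$, then $S_n$ is within $O(n^{-1/2}\log n)$ of the standard Gaussian law in Kolmogorov distance \citep{Bolthausen}.
At $p=1$, the sum differs from a martingale by only $O(n^{-1/2})$, so one might hope for the same rate.
We show that the worst-case rate is instead $n^{-1/4}$, and that $S_n$ can even have an atom of this size.

The reason is that the partial sums of $\Psi_n$, unlike a bracket, can decrease.
Let $\zeta$ and $\xi$ be fair signs revealed at consecutive times, and put $u=\xi\sqrt{(1-\zeta)/n}$.
The three variates $0,u,-u$ are lag-one martingale differences.
They add nothing to $S_n$, yet they add $\zeta/n$ to $\Psi_n$.
Repeating them order $n$ times moves $\Psi_n$ by order $n^{-1/2}$ while the sum stands still.
A sum that reaches a chosen point with variance $n^{-1/2}$ left to spend can therefore stay there with constant probability, and this situation can be arranged with probability of order $n^{-1/4}$.

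Our contributions are (i) a lower bound that extends this example to general lags, dimensions, and moment orders (Theorem~\ref{thm:lower}), (ii) a matching upper bound for each finite moment order (Theorem~\ref{thm:upper}), (iii) an upper bound for bounded variates that matches in dimension one and is within a logarithmic factor otherwise (Theorem~\ref{thm:bounded}), and (iv) a realization of the scalar example as a randomized experiment (Proposition~\ref{prop:app}).
The lower bound requires the two size restrictions in condition (S) below.
It also shows that the restriction to moments of order at most four in Theorem~2 of DH cannot be removed.

The closest earlier results concern scalar martingales.
When the bracket equals one, \citet{HB} and \citet{Haeusler} bound the error by a multiple of $(\sum_k\E|X_k|^r)^{1/(r+1)}$.
For a fixed lag, our scalar rate agrees with theirs when $r\leq4$ and is slower when $r>4$.
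\citet{Bolthausen} and \citet{Mourrat} obtain slow rates from a random bracket by changing conditional variances near a threshold.
We borrow the idea of intervening near the threshold, but must also return $\Psi_n$ to a fixed value on every path.
A rate $n^{-1/4}$ appears in \citet{Bolthausen} as well, for martingales with constant conditional variances and only bounded third moments.
For stationary sequences, suitable weak dependence restores the rate $n^{-1/2}$ \citep{Jirak}.

In higher dimensions, \citet{Zhilova} bounds the error over convex sets by a multiple of $(\sum_k\E\|X_k\|^4)^{1/2}$ for independent summands.
With summands of norm $O(\sqrt{d/n})$, the condition $d=o(n^{1/2})$ thus suffices under independence.
Corollary~\ref{cor:dim} shows that the corresponding threshold at lag one is $d=o(n^{1/3})$.
For martingales, recent work gives optimal rates over rectangles \citep{SuSun} and bounds over convex sets when the bracket is nonrandom \citep{Convex}.
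These results do not cover a positive lag.

Several of our tools are borrowed.
The upper bounds combine the martingale approximation of \citet{Gordin}, which DH also use, with a continuous-time embedding \citep{HB,EMZ} and Gaussian completion of the bracket \citep{BO,CMU}.
A midpoint convexity argument related to ours appears in \citet{Zhilova}.
The factor $d^{1/4}$ is the order of the largest Gaussian perimeter of a convex set \citep{Ball,Nazarov}.
We adapt both Nazarov's random polyhedron and his separation of near and far faces.

Section~\ref{sec:def} defines the worst-case error.
Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:bounded} specializes to bounded variates.
Section~\ref{sec:app} gives the application, and Section~\ref{sec:conclusion} discusses what remains open.
Two geometric lemmas are proved in the appendices.

\section{Lag Martingale Difference Sequences and the Worst-Case Error}\label{sec:def}

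Fix integers $d\geq1$ and $1\leq p\leq n$.
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|Y\|_r$ for the $L^r$ norm of $\|Y\|$.
Let $\Sym(Q)=(Q+Q^\top)/2$.
The vector $Z$ is standard Gaussian in $\R^d$, and $\phi$ and $\Phi$ are the univariate standard Gaussian density and distribution function.
The letters $c$ and $C$ denote positive absolute constants, and $C_r$ depends only on $r$.
Their values may change between appearances.

\begin{definition}[Lag-$p$ martingale difference sequence; DH]
Square-integrable vectors $X_1,\ldots,X_n\in\R^d$, adapted to a filtration $(\X_k)_{-p\leq k\leq n}$, form a \emph{lag-$p$ martingale difference sequence} if $\E(X_k\mid\X_{k-p-1})=0$ for every $k$.
\end{definition}

Put $X_k=0$ for $k\leq0$, and define $S_k=\sum_{i=1}^kX_i$ and $\Psi_k=\sum_{i=1}^k\psi_i$, where
\[
\psi_k\coloneqq\Var(X_k\mid\X_{k-p-1})+2\sum_{j=1}^p\Sym\{\Cov(X_k,X_{k-j}\mid\X_{k-p-1})\}.
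\]
After a shift of index, $\Psi_n$ is the matrix $\overline{\Psi}_n$ in Section~5 of DH.
Their two boundary conventions agree when $\X_{-p}=\X_0$, as in the examples of Section~\ref{sec:lower}.
We call $(\Psi_k)$ the \emph{clock}.
Since $S_{k-p-1}$ is $\X_{k-p-1}$-measurable,
\begin{equation}\label{eq:psi}
\psi_k=\E\big(S_kS_k^\top-S_{k-1}S_{k-1}^\top\mid\X_{k-p-1}\big).
\end{equation}

For $r\in(2,\infty]$ and $\epsilon>0$, we use the following conditions.
\begin{enumerate}
\item[(V)] $\Psi_n=I$ almost surely.
\item[(M)] $(n^{-1}\sum_{k}\|X_k\|_r^r)^{1/r}\leq\epsilon$. For $r=\infty$, this means $\max_k\|X_k\|_\infty\leq\epsilon$.
\item[(S)] $n\geq21p$ and $np\epsilon^2\geq700d$.
\end{enumerate}
The second part of (S) is necessary apart from its constant, because (V) and (M) imply
\begin{equation}\label{eq:necessary}
d=\E\tr\Psi_n\leq(2p+1)\sum_k\E\|X_k\|^2\leq3np\epsilon^2.
\end{equation}

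\begin{definition}[Worst-case error]
Let $\Delta(S)\coloneqq\sup_A|\Pr(S\in A)-\Pr(Z\in A)|$, where $A$ ranges over convex Borel sets.
The \emph{worst-case error} $\Delta^*=\Delta^*(d,n,p,r,\epsilon)$ is the supremum of $\Delta(S_n)$ over lag-$p$ martingale difference sequences satisfying (V) and (M).
\end{definition}

Our bounds are expressed through
\begin{equation}\label{eq:eta}
\lambda\coloneqq p\epsilon\,(n/p)^{1/\min(r,4)},\qquad
\eta\coloneqq\min\{1,\,d^{1/4}\lambda\}^{r/(r+1)},
\end{equation}
with $r/(r+1)=1$ when $r=\infty$.

\section{Lower Bound}\label{sec:lower}

This section constructs a sequence whose sum lies exactly on the boundary of a convex set with probability at least $c\eta$.

\subsection{Setup}

Let $q=\lceil p/2\rceil$, and divide time into consecutive \emph{slots} of length $p+1+q\leq3p$.
Within each slot, a fair sign $\zeta$ is revealed at position $1$, and a uniform vector $\xi\in\{-1,1\}^d$ is revealed at position $p+2-q$.
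All signs are independent of each other and of $\X_{-p}=\cdots=\X_0$.
The \emph{first group} of a slot consists of positions $p+2-q,\ldots,p+1$, and the \emph{second group} of positions $p+2,\ldots,p+1+q$.

For a given slot, let $\PP$ be the $\sigma$-field generated by $\X_0$ and the signs of earlier slots.
We make one of two moves, choosing its type and its parameter $\PP$-measurably.
\begin{itemize}
\item A \emph{step} with $d\times d$ matrix $V$ puts $u=V\xi$ and sets $X_k=u/q$ on the first group.
\item A \emph{reversal} with vector $v$ puts $u=\sqrt{1-\zeta}\,\xi_1v$ and sets $X_k=u/q$ on the first group and $X_k=-u/q$ on the second.
\end{itemize}
All other variates are zero.
A step with $u=\xi_1v$ is called a step $\pm v$.
The \emph{size} of a move is $\|u\|$.
Each move has at most $2p$ nonzero variates, each of norm at most $2\|u\|/p$.

\begin{lemma}[Effect of a move]\label{lem:moves}
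Moves of bounded size produce a lag-$p$ martingale difference sequence.
A step adds $V\xi$ to the sum and $VV^\top$ to the clock.
A reversal adds zero to the sum and $\zeta vv^\top$ to the clock.
\end{lemma}

\begin{proof}
Index time by position in the current slot.
The signs of earlier slots are revealed by time $1-2q$.
In the first group, $1-q\leq k-p-1\leq0$, so $\X_{k-p-1}=\PP$.
In the second group, $1\leq k-p-1\leq q<p+2-q$, so $\X_{k-p-1}=\PP\vee\sigma(\zeta)$.
Both $\sigma$-fields are independent of $\xi$, and $u$ is linear in $\xi$.
This proves the centering property.

The conditioning $\sigma$-field is constant within a group, so \eqref{eq:psi} telescopes there.
The sum at the start of the slot is $\PP$-measurable, and its cross terms with $u$ vanish.
Thus the first group adds $\E(uu^\top\mid\PP)$ to the clock, and the second group of a reversal adds $-\E(uu^\top\mid\PP,\zeta)$.
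For a reversal, $uu^\top=(1-\zeta)vv^\top$, so the total is $vv^\top-(1-\zeta)vv^\top$.
\end{proof}

\subsection{A Polyhedron Within Reach}

The next lemma supplies a convex set whose boundary is often a short distance away, in a direction that can be chosen in advance.
It is proved in Appendix~\ref{app:polyhedron}.

\begin{lemma}\label{lem:polyhedron}
Let $m\geq1$ and $0<h\leq d^{-1/4}/2$.
Let $U$ and $U'$ be independent, each equal to $m^{-1/2}$ times a sum of $m$ independent uniform vectors in $\{-1,1\}^d$.
For a unit vector $\nu$, put
\[
x=\sqrt{1-2h^2}\,U,\qquad y(\nu)=x+\sqrt2\,h\,(I-\nu\nu^\top)U'.
\]
There are a nonrandom closed convex polyhedron $A$ and a unit vector $\nu=\nu(x)$, depending only on $x$, such that
\[
\Pr\{y(\nu)+t\nu\in\partial A\text{ for some }t\in[0,h]\}\geq c\,d^{1/4}h.
\]
\end{lemma}

\subsection{Combining the Moves}

\begin{theorem}[Lower bound]\label{thm:lower}
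Let $r\in(2,\infty]$ and assume \textup{(S)}.
There are a lag-$p$ martingale difference sequence satisfying \textup{(V)} and \textup{(M)} and a closed convex polyhedron $A$ such that $\Pr(S_n\in\partial A)\geq c\eta$.
Consequently, $\Delta^*\geq c\eta$.
\end{theorem}

\begin{proof}
Put $m=\lfloor n/(21p)\rfloor\geq n/(42p)$ and $h=\eta/(32d^{1/4})$.
Let $K=1$ if $r\leq4$ and $K=\lfloor\sqrt m\rfloor$ if $r>4$.
Take $A$ and $\nu(\cdot)$ from Lemma~\ref{lem:polyhedron}.

\emph{Stage 1.}
Make $m$ steps with $V=\sqrt{(1-2h^2)/m}\,I$.
Call the resulting sum $x$, and let $\nu=\nu(x)$.

\emph{Stage 2.}
Make $m$ steps with $V=\sqrt{2h^2/m}\,(I-\nu\nu^\top)$.
The sum is now $y=y(\nu)$, and the clock is $I-2h^2\nu\nu^\top$.

Let $E$ be the event that $y+t\nu\in\partial A$ for some $t\in[0,h]$, and on $E$ let $t$ be the least such value.
If $r<\infty$, intersect $E$ with an independent $\X_0$-measurable event, when necessary, to make its probability at most $\eta$.
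In all cases $\Pr(E)\geq c\eta$.
Outside $E$, finish with $m$ steps $\pm\sqrt{2h^2/m}\,\nu$.
On $E$, continue as follows.

\emph{Stage 3.}
Make steps $\pm(t/K)\nu$ until their signs add up to $\pm K$ or $2K^2$ steps have been made.
The stage \emph{succeeds} if the signs add up to $K$, in which case the sum lies on $\partial A$.
The clock advances by at most $2t^2\nu\nu^\top$, so it equals $I-s\nu\nu^\top$ for some $s\in[0,2h^2]$.

\emph{Stage 4.}
Skip this stage unless Stage~3 succeeded.
Make reversals with $v=\sqrt{s/K}\,\nu$ until their signs $\zeta$ add up to $\pm K$ or $2K^2$ reversals have been made.
The stage succeeds if the signs add up to $K$.
Whether or not it is skipped, the clock now equals $I-s'\nu\nu^\top$ with $s'\in[0,2s]$.
Success gives $s'=0$.

\emph{Stage 5.}
Make $K^2$ steps $\pm(\sqrt{s'}/K)\nu$.

At most $7m$ slots are used, and they fit into $n$ time points.
Set the remaining variates to zero.
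By Lemma~\ref{lem:moves}, (V) holds on every path.

A simple random walk has mean exit time $K^2$ from $(-K,K)$.
By Markov's inequality and symmetry, each of Stages~3 and~4 succeeds with conditional probability at least $1/4$.
If both succeed, the sum never leaves the point reached in Stage~3 at the end of any later slot.
Hence
\begin{equation}\label{eq:atom}
\Pr(S_n\in\partial A)\geq\Pr(E)/16\geq c\eta.
\end{equation}
The convex sets $A$ and $A\setminus\partial A$ have equal Gaussian measure, so $\Delta(S_n)\geq\Pr(S_n\in\partial A)/2$.

It remains to check (M).
Write $X_k=X_k'+X_k''$, where $X_k''$ collects Stages~3--5.
All other moves have size at most $\sqrt{d/m}$, so (S) gives
\[
\|X_k'\|\leq2\sqrt{42d/(np)}\leq\epsilon/2.
\]
The moves in Stages~3--5 occur only on $E$ and have size at most $2h/\sqrt K$.
If $r>4$, then $\sqrt K\geq m^{1/4}/\sqrt2\geq(n/p)^{1/4}/4$, so $\|X_k''\|\leq16h\epsilon/\lambda$.
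If $r\leq4$, there are at most five such moves, so at most $10p$ of the $X_k''$ are nonzero, each with norm at most $4h/p$.
In either case,
\[
\Big(\frac1n\sum_k\|X_k''\|_r^r\Big)^{1/r}
\leq\eta^{1/r}\,\frac{16h\epsilon}{\lambda}
=\frac{\eta^{(r+1)/r}}{d^{1/4}\lambda}\cdot\frac\epsilon2\leq\frac\epsilon2,
\]
with the usual reading for $r=\infty$.
Minkowski's inequality gives (M).
\end{proof}

For a fixed lag, Theorem~2 of DH derives the CLT from convergence of $\Psi_n$ and the condition $\sum_k\E\|X_k\|^{2+\delta}\to0$ for some $\delta\in(0,2]$.
For martingales, any $\delta>0$ will do.
One lag removes this freedom.

\begin{corollary}\label{cor:delta}
There is a scalar lag-one martingale difference array with $\Psi_n=1$ and $|X_{nk}|\leq n^{-1/4}$ for all large $n$ whose row sums do not converge in distribution to $Z$.
This array satisfies $\sum_{k=1}^n\E|X_{nk}|^{2+\delta}\to0$ for every $\delta>2$.
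\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $d=p=1$, $r=\infty$, and $\epsilon=n^{-1/4}$, so that $\eta=1$.
Convergence to $Z$ would make the distribution functions converge uniformly, which contradicts $\Delta(S_n)\geq c$.
The moment sum is at most $n^{(2-\delta)/4}$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

This section represents $S_n$ as the terminal value of a continuous martingale whose bracket is close to $\Psi_n$.
It then converts control of that bracket into a bound over convex sets.

\subsection{Martingale Approximation}\label{sec:embedding}

From here through Section~\ref{sec:bounded}, let $m=\lceil n/p\rceil$.
For $1\leq j\leq m$, let $B_j$, $P_j$, and $b_j$ be the respective sums of $X_k$, $\psi_k$, and $\|X_k\|_r$ over $(j-1)p<k\leq\min(jp,n)$.
Set them to zero for other $j$, and put $T_j=\sum_{i\leq j}B_i$.
By \eqref{eq:psi}, both
\begin{equation}\label{eq:centered}
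B_j\qquad\text{and}\qquad T_jT_j^\top-T_{j-1}T_{j-1}^\top-P_j
\end{equation}
have mean zero given $\X_{(j-2)p}$, and hence given $(B_i,P_i)_{i\leq j-2}$.

Only the joint law of the pairs $(B_j,P_j)$ matters below.
We may therefore generate them successively from their conditional laws, using the increment of a Brownian motion over $[j-1,j]$ as the randomness for the $j$-th pair.
Let $(\W_t)$ be the completed Brownian filtration, taken to be trivial for $t\leq0$.
The variables in \eqref{eq:centered} then have mean zero given $\W_{j-2}$, and every martingale in this filtration has a continuous version.
Define
\[
M_t\coloneqq\E(S_n\mid\W_t),\qquad H\coloneqq\br{M}_m,\qquad\Gamma_j\coloneqq\br{M}_j-\br{M}_{j-1},
\]
where $\br{M}$ is the matrix bracket.
Thus $M_0=0$ and $M_m=S_n$.

\begin{lemma}[Bracket comparison]\label{lem:bracket}
Assume \textup{(M)}, and put $\bar b_j=b_{j-1}+b_j+b_{j+1}$.
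Then $H-\Psi_n=\sum_{j=1}^mY_j$, where $Y_j$ is $\W_j$-measurable and
\[
\E(Y_j\mid\W_{j-2})=0,\qquad\|Y_j-\Gamma_j\|_{r/2}\leq C\bar b_j^2.
\]
If $r<\infty$, then $\|H-\Psi_n\|_{r/2}\leq C_r\lambda^2$.
\end{lemma}

\begin{proof}
Let $U_j=\E(B_{j+1}\mid\W_j)$.
Then $M_j=T_j+U_j$, $U_0=U_m=0$, and $\E(U_j\mid\W_{j-1})=0$.
Expanding the square gives
\[
M_jM_j^\top=T_jT_j^\top+2\Sym(T_{j-1}U_j^\top)+Q_j,\qquad
Q_j\coloneqq2\Sym(B_jU_j^\top)+U_jU_j^\top.
\]
The middle term has mean zero given $\W_{j-1}$.
Since $MM^\top-\br{M}$ is a martingale, the centering of \eqref{eq:centered} shows that
\[
Y_j\coloneqq\Gamma_j-P_j-Q_j+Q_{j-1}
\]
has mean zero given $\W_{j-2}$.
These terms add up to $H-\Psi_n$ because $Q_0=Q_m=0$.
The inequalities of Jensen and H\"older give $\|B_j\|_r\leq b_j$, $\|U_j\|_r\leq b_{j+1}$, and $\|P_j\|_{r/2}\leq2b_j(b_{j-1}+b_j)$.
The bound on $Y_j-\Gamma_j$ follows.

Let $r<\infty$.
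The Burkholder--Davis--Gundy inequality holds in Hilbert space with dimension-free constants \citep{MR}.
Together with Doob's inequality, it gives
\[
\|\Gamma_j\|_{r/2}\leq\|\tr\Gamma_j\|_{r/2}\leq C_r\|M_j-M_{j-1}\|_r^2\leq C_r\bar b_j^2.
\]
For Hilbert-valued martingale differences $D_j$ and $1<\alpha<\infty$, we also have $\|\sum D_j\|_\alpha\leq C_\alpha\|(\sum\|D_j\|^2)^{1/2}\|_\alpha$ \citep{Burkholder}.
Apply this with $\alpha=r/2$ to the even and odd $Y_j$ separately.
With $s=\min(r,4)$, subadditivity for $r\leq4$ and Minkowski's inequality for $r>4$ yield
\[
\|H-\Psi_n\|_{r/2}\leq C_r\Big(\sum_j\|Y_j\|_{r/2}^{s/2}\Big)^{2/s}\leq C_r\Big(\sum_jb_j^s\Big)^{2/s}.
\]
Finally, $\sum_jb_j^s\leq p^{s-1}\sum_k\|X_k\|_r^s\leq p^{s-1}n\epsilon^s=\lambda^s$.
\end{proof}

\subsection{Continuous Martingales and Convex Sets}

Gaussian noise with covariance $\tau I$ moves a point by about $\sqrt{d\tau}$, which is too much for our purpose.
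To obtain $d^{1/4}\sqrt\tau$ instead, we compare expectations of convex functions.
The following lemma, proved in Appendix~\ref{app:gauge}, provides suitable ones.

\begin{lemma}\label{lem:gauge}
Let $A\neq\R^d$ be a nonempty closed convex polyhedron.
There is a convex Lipschitz function $\rho$ with $A=\{\rho\leq0\}$ such that, with $\omega=\Pr\{\rho(Z)\leq1\}$,
\begin{align}
\Pr\{|\rho(Z)|\leq\delta\}&\leq C\delta\sqrt\omega&&(0<\delta\leq1/2),\label{eq:anti}\\
\E\{\rho(\kappa Z)-t\}_+-\E\{\rho(Z)-t\}_+&\leq3(\kappa-1)\sqrt{d/\omega}&&(\kappa\geq1,\ t\in\R).\label{eq:dilate}
\end{align}
\end{lemma}

\begin{proposition}\label{prop:convex}
Let $(M_t)_{0\leq t\leq m}$ be a continuous martingale in $\R^d$ with $M_0=0$ and $H=\br{M}_m$.
For every $\tau>0$,
\[
\Delta(M_m)\leq Cd^{1/4}\sqrt\tau+\Pr(\|H-I\|_{\op}>\tau).
\]
\end{proposition}

\begin{proof}
Put $a=d^{1/4}\sqrt\tau$; we may assume $a<1/2$.
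Let $G=\{\|H-I\|_{\op}\leq\tau\}$ and
\[
\theta=m\wedge\inf\{t:\|\br{M}_t\|_{\op}>1+\tau\},\qquad Q=(1+\tau)I-\br{M}_\theta\succeq0.
\]
With $Z$ independent of $M$, define
\[
S'=M_\theta+1_{G^c}Q^{1/2}Z,\qquad\Sigma=1_GQ,\qquad Y=\Sigma^{1/2}Z.
\]
On $G$ we have $\theta=m$ and $S'=M_m$, so it suffices to prove $\Delta(S')\leq Ca$.
Given $(S',\Sigma)$, the vector $Y$ is $N(0,\Sigma)$, and $0\preceq\Sigma\preceq2\tau I$.
For $v\in\R^d$, the process $\exp(\mathrm{i}v^\top M_t+v^\top\br{M}_tv/2)$ stopped at $\theta$ is a bounded martingale.
Its mean is one, so $S'+Y=M_\theta+Q^{1/2}Z$ has the characteristic function of $N(0,(1+\tau)I)$.

For a convex Lipschitz $f$, put $\mu(s)=\E f(\sqrt s\,Z)$.
Adding conditionally centered noise increases the expectation of $f$.
Hence $\mu$ is nondecreasing, $\E f(S')\leq\mu(1+\tau)$, and $\E f(S'+2Y)\leq\mu(1+7\tau)$, the last because $4\Sigma\preceq\Sigma+6\tau I$.
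Convexity also gives $f(S')\geq2f(S'+Y)-f(S'+2Y)$.
Therefore
\begin{equation}\label{eq:sandwich}
|\E f(S')-\E f(Z)|\leq\mu(1+7\tau)-\mu(1).
\end{equation}

Let $A\neq\R^d$ be a closed convex polyhedron with $\Pr(Z\in A)\geq4a^2$.
Take $\rho$ from Lemma~\ref{lem:gauge}, and put $f_t=(\rho-t)_+$ and $\delta=a/\sqrt\omega\leq1/2$.
By \eqref{eq:dilate} and \eqref{eq:sandwich}, $|\E f_t(S')-\E f_t(Z)|\leq Ca^2/\sqrt\omega$ for every $t$.
Moreover,
\[
(f_0-f_\delta)/\delta\leq1_{A^c}\leq(f_{-\delta}-f_0)/\delta,
\]
where both outer functions take values in $[0,1]$ and equal $1_{A^c}$ when $|\rho|>\delta$.
Thus \eqref{eq:anti} gives
\[
|\Pr(S'\in A)-\Pr(Z\in A)|\leq\frac{Ca^2}{\delta\sqrt\omega}+C\delta\sqrt\omega\leq Ca.
\]
If $\Pr(Z\in A)<4a^2$, move the faces of $A$ outward until its Gaussian measure equals $4a^2$.
The bound for the enlarged set shows that both original probabilities are at most $Ca$.
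Closed convex sets are decreasing limits of polyhedra.
A convex Borel set can be approximated from within, under both laws, by convex hulls of compact subsets.
Hence $\Delta(S')\leq Ca$.
\end{proof}

\subsection{Combining the Bounds}

The resulting upper bound also allows $\Psi_n$ to be random.

\begin{theorem}[Finite moment orders]\label{thm:upper}
Let $2<r<\infty$.
Every lag-$p$ martingale difference sequence satisfying \textup{(M)} obeys
\[
\Delta(S_n)\leq C_r\big\{d^{1/4}(\lambda+v)\big\}^{r/(r+1)},\qquad
v\coloneqq\big(\E\|\Psi_n-I\|_{\op}^{r/2}\big)^{1/r}.
\]
In particular, $c\eta\leq\Delta^*\leq C_r\eta$ under \textup{(S)}.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bracket} and Markov's inequality give $\Pr(\|H-I\|_{\op}>\tau)\leq C_r(\lambda+v)^r\tau^{-r/2}$.
Apply Proposition~\ref{prop:convex} with $d^{1/4}\sqrt\tau=\{d^{1/4}(\lambda+v)\}^{r/(r+1)}$.
The lower bound is Theorem~\ref{thm:lower}.
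\end{proof}

For fixed $d$ and $p$, and $\epsilon$ a large constant times $n^{-1/2}$, the rate is $n^{-(r-2)/(2r+2)}$ when $r\leq4$ and $n^{-r/(4r+4)}$ when $r\geq4$.
For scalar martingales, the first expression is an upper bound for every $r$ \citep{Haeusler}.
The lag therefore begins to cost accuracy beyond the fourth moment.

\section{Bounded Variates}\label{sec:bounded}

Throughout this section, we assume (V) and (M) with $r=\infty$, so that $\lambda=(np^3)^{1/4}\epsilon$ and $\eta=\min(1,d^{1/4}\lambda)$.
We keep the notation of Section~\ref{sec:embedding}.

\begin{lemma}\label{lem:tails}
For every $u>0$,
\[
\Pr(\|H-I\|>u\lambda^2)\leq4\exp\big\{-c\min\big(u^2,u\sqrt{n/p}\big)\big\}.
\]
If $d=1$, then $\Var(H\mid\W_\theta)\leq C\lambda^4$ for every stopping time $\theta\leq m$.
\end{lemma}

\begin{proof}
Put $\gamma=p\epsilon$, so that $m\gamma^4\leq2\lambda^4$ and $\gamma^2=\lambda^2\sqrt{p/n}$.
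Let $L_t=\tr\br{M}_t$.
The increment $M_j-M_{j-1}=B_j+U_j-U_{j-1}$ has norm at most $3\gamma$, so $\E(L_j-L_t\mid\W_t)\leq9\gamma^2$ for $t\in[j-1,j]$.
Induction on the identity $(L_j-L_t)^l=l\int_t^j(L_j-L_s)^{l-1}\,dL_s$ gives the classical energy inequality
\begin{equation}\label{eq:energy}
\E\{(L_j-L_t)^l\mid\W_t\}\leq l!\,(9\gamma^2)^l,\qquad l=1,2,\ldots.
\end{equation}
By Lemma~\ref{lem:bracket}, $\|Y_j-\Gamma_j\|\leq C\gamma^2$, and so $\E(\|Y_j\|^l\mid\W_{j-1})\leq l!\,(C\gamma^2)^l$.

We use the following form of Theorem~3.3 of \citet{Pinelis}.
Suppose that the conditional $l$-th moments of the norms of Hilbert-valued martingale differences add up to at most $l!\,VK^{l-2}/2$ for all $l\geq2$.
Then the norm of their sum exceeds $x$ with probability at most $2\exp\{-x^2/(2V+2Kx)\}$.
Applying this to the even and odd $Y_j$, with $V=C\lambda^4$ and $K=C\gamma^2$, proves the first claim.

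For the second, let $t\in[j-1,j]$.
Up to a $\W_t$-measurable term, $H$ equals
\[
(L_j-L_t)+(Y_j-\Gamma_j)+\sum_{i>j}Y_i.
\]
The first two terms have conditional second moments at most $C\gamma^4$, by \eqref{eq:energy} and Lemma~\ref{lem:bracket}.
In the last sum, terms whose indices differ by at least two are orthogonal given $\W_j$.
Its conditional second moment is therefore at most $Cm\gamma^4$.
This proves the claim at fixed times, and continuity of $t\mapsto\Var(H\mid\W_t)$ extends it to stopping times.
\end{proof}

\begin{theorem}[Bounded variates]\label{thm:bounded}
Let $r=\infty$ and assume \textup{(S)}.
Then
\[
c\eta\leq\Delta^*\leq C\eta\,\{\log(e/\eta)\}^{1/4}.
\]
If $d=1$, then $c\eta\leq\Delta^*\leq C\eta$.
The upper bounds do not require \textup{(S)}.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}.
For the upper bounds, we may assume $\eta<1$.
By \eqref{eq:necessary}, $\eta^4\geq p/(9n)$, so $\log(e/\eta)\leq2n/p$.
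With $u=C\{\log(e/\eta)\}^{1/2}$ and $C$ large, the tail bound in Lemma~\ref{lem:tails} is at most $4\eta$.
Proposition~\ref{prop:convex} with $\tau=u\lambda^2$ gives the first upper bound.

Now let $d=1$ and $D=\sup_z|\Pr(S_n\leq z)-\Phi(z)|$, so that $\Delta(S_n)\leq2D$.
Define
\[
N_t=\E(H\mid\W_t),\qquad R_t=N_t-\br{M}_t=\Var(S_n\mid\W_t).
\]
Then $R_0=1$ and $R_m=0$.
By Lemma~\ref{lem:tails}, there is $\sigma=C\lambda^2$ such that $\E(\br{N}_m-\br{N}_\theta\mid\W_\theta)\leq\sigma^2$ for every stopping time $\theta\leq m$.

Fix $z\in\R$ and $\tau\geq\sigma$, and let $g(x,v)=\Phi\{(z-x)/\sqrt v\}$.
This function satisfies $g_v=g_{xx}/2$ and has bounded derivatives on $v\geq\tau$.
Direct differentiation gives
\[
|g_{xv}|\leq C\{v+(x-z)^2\}^{-3/2},\qquad|g_{vv}|\leq C\{v+(x-z)^2\}^{-2}.
\]
In It\^o's formula for $g(M_t,R_t+\tau)$, the terms in $d\br{M}$ cancel.
Hence, with $Z$ independent of $S_n$,
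\begin{equation}\label{eq:ito}
\Big|\Pr(S_n+\sqrt\tau Z\leq z)-\Phi\Big(\frac z{\sqrt{1+\tau}}\Big)\Big|
\leq C\,\E\int_0^m\Big(\frac{|d\br{M,N}_t|}{w_t^{3/2}}+\frac{d\br{N}_t}{w_t^2}\Big),
\end{equation}
where
\[
w_t\coloneqq\tau+R_t+(M_t-z)^2=\tau+\E\{(S_n-z)^2\mid\W_t\}.
\]

For $i\geq1$, let $\theta_i$ be the first time in $[0,m]$ at which $w_t\leq4^i\tau$, or infinity if there is none.
On $\{\theta_i\leq m\}$, Markov's inequality gives $|S_n-z|\leq2^{i+1}\sqrt\tau$ with conditional probability at least $3/4$.
Therefore
\[
\Pr(\theta_i\leq m)\leq C(2^i\sqrt\tau+D).
\]
On the same event $R_{\theta_i}\leq4^i\tau$, so the Kunita--Watanabe and Cauchy--Schwarz inequalities give
\[
\E\Big(\int_{\theta_i}^m|d\br{M,N}_t|\ \Big|\ \W_{\theta_i}\Big)\leq2^i\sqrt\tau\,\sigma.
\]
Every time $t$ with $4^{i-1}\tau\leq w_t<4^i\tau$ satisfies $t\geq\theta_i$.
The right side of \eqref{eq:ito} is thus at most
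\[
C\sum_{i\geq1}(2^i\sqrt\tau+D)\Big(\frac{\sigma}{4^i\tau}+\frac{\sigma^2}{16^i\tau^2}\Big)\leq C\,\frac\sigma\tau\,(\sqrt\tau+D).
\]
Lemma~1 of \citet{Bolthausen} implies $D\leq2\sup_z|\Pr(S_n+\sqrt\tau Z\leq z)-\Phi(z)|+C\sqrt\tau$.
Since $|\Phi(z/\sqrt{1+\tau})-\Phi(z)|\leq\sqrt\tau$, we obtain $D\leq C_0\sqrt\tau+C_0(\sigma/\tau)D$ for an absolute constant $C_0\geq1$.
Taking $\tau=2C_0\sigma$ gives $D\leq C\sqrt\sigma\leq C\lambda$.
\end{proof}

The logarithmic gap does not affect the criterion for convergence.

\begin{corollary}[Dimension threshold]\label{cor:dim}
Fix $B\geq700$, and let $d$ and $p$ depend on $n$, with $n\geq21p$.
For $r=\infty$ and $\epsilon=\sqrt{Bd/(np)}$, we have $\Delta^*\to0$ if and only if $d^3p/n\to0$.
\end{corollary}

\begin{proof}
Here $\eta^4=\min(1,B^2d^3p/n)$; apply Theorem~\ref{thm:bounded}.
\end{proof}

\section{Application}\label{sec:app}

The scalar example needs at most one fair coin per time point, so it can be realized in the experiment that motivated DH.

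\subsection{Setup}

Let the treatments $A_1,\ldots,A_T\in\{0,1\}$ be independent fair coins, with $\F_t=\sigma(A_1,\ldots,A_t)$.
The potential outcomes $Y_t(a_1,\ldots,a_t)$ are nonrandom, and we observe $Y_t=Y_t(A_1,\ldots,A_t)$.
For $t\geq2$, the inverse-probability estimator and the lag-one effect of \citet{BS} are
\[
\hat\tau_t=2(2A_{t-1}-1)Y_t,\qquad\tau_t=\E(\hat\tau_t\mid\F_{t-2}).
\]
With $W_t=\hat\tau_t-\tau_t$ and $n=T-1$, the oracle variance and oracle statistic in Section~6 of DH are
\[
\overline\psi=\frac1n\sum_{t=2}^T\Var(W_t\mid\F_{t-2})+\frac2n\sum_{t=3}^T\Cov(W_t,W_{t-1}\mid\F_{t-2}),\qquad
Z_T=\frac{\sum_{t=2}^TW_t}{(n\overline\psi)^{1/2}}.
\]

\subsection{Size of the Oracle Test}

\begin{proposition}\label{prop:app}
\textup{(a)} If all potential outcomes lie in $[-1,1]$ and $\overline\psi$ is a positive constant, then $\Delta(Z_T)\leq C\,\overline\psi^{\,-1/2}T^{-1/4}$.

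\textup{(b)} For each $z\in\R$, there is $c_z>0$ such that the following holds for all large $T$.
There are potential outcomes in $[-1,1]$, depending on $z$ and $T$, for which $\tau_t=0$ for every $t$, $\overline\psi=1/175$ on every treatment path, and
\[
\Pr(Z_T=z)\geq c_zT^{-1/4},\qquad\Pr(Z_T\geq z)\geq1-\Phi(z)+c_zT^{-1/4}.
\]
\end{proposition}

\begin{proof}
For (a), apply Theorem~\ref{thm:bounded} to $X_k=W_{k+1}/(n\overline\psi)^{1/2}$ and $\X_k=\F_{k+1}$, noting that $|W_t|\leq4$.

For (b), run the construction of Theorem~\ref{thm:lower} with $d=p=1$, $r=\infty$, and $\epsilon=\sqrt{700/n}$, but take $A=(-\infty,z]$ and $\nu=1$.
Then $h$ has order $n^{-1/4}$ and $E=\{z-h\leq x\leq z\}$.
The classical Berry--Esseen theorem approximates the law of $x$ within $O(n^{-1/2})$, so $\Pr(E)/h\to\phi(z)$.
By \eqref{eq:atom}, $\Pr(S_n=z)\geq\Pr(E)/16$.

Let $\tilde S_n$ be the sum obtained when Stage~4 is always skipped.
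At $p=1$, a step consists of a single nonzero variate.
Thus $\tilde S_n$ is a sum of $n$ ordinary martingale differences, bounded by $\epsilon$, with bracket one.
Its Kolmogorov distance from $Z$ is $O(n^{-1/2}\log n)$ by \citet[Theorem~2]{Bolthausen}.
The two sums agree unless Stage~3 succeeds, and given success both are symmetric about $z$.
It follows that
\begin{align*}
\Pr(S_n\geq z)&=\Pr(\tilde S_n>z)+\tfrac12\Pr(\tilde S_n=z)+\tfrac12\Pr(S_n=z)\\
&\geq1-\Phi(z)-Cn^{-1/2}\log n+\Pr(E)/32.
\end{align*}

Finally, use $2A_{k+1}-1$ as the sign revealed at time $k$.
Unused coins are independent of the construction and change none of its conditional moments.
Define $Y_1=0$ and $Y_t=(2A_{t-1}-1)X_{t-1}/\epsilon$, which is a function of $A_1,\ldots,A_t$ with values in $[-1,1]$.
Then $\hat\tau_t=2X_{t-1}/\epsilon$, so $\tau_t=0$, $\overline\psi=4/(n\epsilon^2)=1/175$, and $Z_T=S_n$.
\end{proof}

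\section{Conclusion}\label{sec:conclusion}

The matrix $\Psi_n$ of DH identifies the limiting variance, but it gives less control of the Gaussian approximation than a martingale bracket does.
Under (S), we determined the order of the resulting worst-case error for every finite moment order and for bounded scalar variates.
The examples are nonstationary and tailored to the horizon.
They limit what can be proved from the lag property, moments, and $\Psi_n$ alone, and they do not rule out faster rates under further assumptions.

Two questions remain.
First, for bounded variates in dimension $d\geq2$, we have not determined whether the factor $\{\log(e/\eta)\}^{1/4}$ in Theorem~\ref{thm:bounded} is needed.
Second, our upper bounds use a nonrandom target variance, so they leave open the rate of stable convergence to a general Gaussian mixture.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.21113(2026)]{Convex}
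arXiv:2612.21113 (2026). Berry--Esseen bounds for multivariate martingale difference sequences in the convex distance. Preprint.

\bibitem[Ball(1993)]{Ball}
Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.}, 10:411--420.

\bibitem[Belloni and Oliveira(2018)]{BO}
Belloni, A. and Oliveira, R.~I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

\bibitem[Bojinov and Shephard(2019)]{BS}
Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. \emph{J. Amer. Statist. Assoc.}, 114:1665--1682.

\bibitem[Bolthausen(1982)]{Bolthausen}
Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.}, 10:672--688.

\bibitem[Burkholder(1988)]{Burkholder}
Burkholder, D.~L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158:75--94.

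\bibitem[Cattaneo et~al.(2025)]{CMU}
Cattaneo, M.~D., Masini, R.~P., and Underwood, W.~G. (2025). Yurinskii's coupling for martingales. \emph{Ann. Statist.}, 53.

\bibitem[Dempsey and Huch(2026)]{DH}
Dempsey, W. and Huch, E. (2026). Stable central limit theorems for discrete-time lag martingale difference arrays: applications to dynamic causal inference. arXiv:2510.06524, version of August 7, 2026.

\bibitem[Eldan et~al.(2020)]{EMZ}
Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48:2494--2524.

\bibitem[Gordin(1969)]{Gordin}
Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR}, 188:739--741.

\bibitem[Haeusler(1988)]{Haeusler}
Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Ann. Probab.}, 16:275--299.

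\bibitem[Heyde and Brown(1970)]{HB}
Heyde, C.~C. and Brown, B.~M. (1970). On the departure from normality of a certain class of martingales. \emph{Ann. Math. Statist.}, 41:2161--2165.

\bibitem[Jirak(2016)]{Jirak}
Jirak, M. (2016). Berry--Esseen theorems under weak dependence. \emph{Ann. Probab.}, 44:2024--2063.

\bibitem[Marinelli and R\"ockner(2016)]{MR}
Marinelli, C. and R\"ockner, M. (2016). On the maximal inequalities of Burkholder, Davis and Gundy. \emph{Expo. Math.}, 34:1--26.

\bibitem[Mourrat(2013)]{Mourrat}
Mourrat, J.-C. (2013). On the rate of convergence in the martingale central limit theorem. \emph{Bernoulli}, 19:633--645.

\bibitem[Nazarov(2003)]{Nazarov}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, pages 169--187. Springer.

\bibitem[Pinelis(1994)]{Pinelis}
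Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706.

\bibitem[Su and Sun(2026)]{SuSun}
Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

\bibitem[Zhilova(2026)]{Zhilova}
Zhilova, M. (2026). Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106.

\end{thebibliography}

\appendix

\section{Supplement: The Random Polyhedron}\label{app:polyhedron}

\begin{proof}[Proof of Lemma~\ref{lem:polyhedron}]
Put $L=d^{1/4}$, $\beta=1-\Phi(L-11/L)$, and $J=\lceil1/(4\beta)\rceil$.
We have $\beta\leq C\phi(L)/L$, by the Gaussian tail bound when $L^2\geq22$ and trivially otherwise.
Let $g_1,\ldots,g_J$ be independent standard Gaussian vectors, independent of $(U,U')$, and define
\[
A=\{y:g_j^\top y\leq L^3\text{ for all }j\},\qquad\nu_j=g_j/\|g_j\|.
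\]
Let $\nu(x)=\nu_i$, where $i$ is the least index maximizing $g_i^\top x$.
It suffices to prove the bound on average over the $g_j$ and then fix a favorable realization.

\emph{Norms.}
The variable $\|U\|^2$ has mean $d$ and variance at most $2d$.
By the inequalities of Cantelli and Chebyshev, it lies in $[d-\sqrt d/2,\,d+6\sqrt d]$ with probability at least $1/9-1/18=1/18$.
Condition on such a value of $U$.
Since $2h^2\leq1/(2\sqrt d)$,
\[
L^2-1/2\leq\|x\|\leq L^2+3\leq4L^2.
\]
For any fixed unit vector $\nu$,
\[
\E\big|\|y(\nu)\|^2-\|x\|^2\big|\leq2\sqrt2\,h\|x\|+2h^2d\leq7\sqrt d.
\]
Hence, with probability at least $1/2$, we have $\|y(\nu)\|^2\leq d+20\sqrt d$, and so $\|y(\nu)\|\leq L^2+10$.

\emph{A window below one face.}
Let $\mathcal I=[L^3-hL^2/8,\,L^3]$.
Every $u\in\mathcal I$ is at least $L^3-L/16$ and satisfies
\begin{equation}\label{eq:window}
\frac u{L^2+10}\geq L-\frac{11}L,\qquad\frac18\leq\frac u{\|x\|}\leq L+\frac1L.
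\end{equation}
Let $E_i$ be the event that
\begin{enumerate}
\item[(a)] $g_i^\top x\in\mathcal I$ and $\|g_i\|\geq L^2/8$,
\item[(b)] $\|y(\nu_i)\|\leq L^2+10$, and
\item[(c)] $g_j^\top x<g_i^\top x$ and $g_j^\top y(\nu_i)\leq L^3$ for all $j\neq i$.
\end{enumerate}
By \eqref{eq:window}, $\Pr(g_i^\top x\in\mathcal I)\geq(h/32)\,\phi(L+1/L)\geq ch\phi(L)$.
The component of $g_i$ orthogonal to $x$ is independent of $g_i^\top x$.
Its squared norm is at least $(d-1)/4$ with probability at least $3/16$, by the Paley--Zygmund inequality (trivially if $d=1$).
When both events occur, $\|g_i\|^2\geq1/64+(d-1)/4\geq d/64$.
Thus (a) has probability at least $ch\phi(L)$.

Given $g_i$, (b) has probability at least $1/2$.
Given $g_i$ and $U'$ satisfying (a) and (b), each of the $2(J-1)$ inequalities in (c) fails with probability at most $\beta$, by \eqref{eq:window}.
So (c) has conditional probability at least $1/2$, and $\Pr(E_i)\geq ch\phi(L)$.

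The events $E_i$ are disjoint, so their union has probability at least $cJh\phi(L)\geq chL$.
On $E_i$, we have $\nu(x)=\nu_i$ and $g_i^\top y(\nu_i)=g_i^\top x$.
It follows that $y(\nu_i)\in A$, while $g_i^\top\{y(\nu_i)+h\nu_i\}\geq L^3$.
The segment between these two points therefore meets $\partial A$.
Removing the conditioning on $U$ costs a factor of at most $18$.
\end{proof}

\section{Supplement: Convex Test Functions}\label{app:gauge}

\begin{proof}[Proof of Lemma~\ref{lem:gauge}]
Write $A=\{y:\nu_i^\top y\leq b_i\text{ for all }i\}$, with finitely many distinct pairs $(\nu_i,b_i)$ and $\|\nu_i\|=1$.
Call $i$ \emph{near} if $b_i\leq d^{1/4}$ and \emph{far} otherwise.
Put $c_i=d^{1/4}$ for near indices and $c_i=\sqrt d/b_i$ for far indices, and define
\[
\rho(y)=\max_ic_i(\nu_i^\top y-b_i).
\]
This function is convex, $A=\{\rho\leq0\}$, and $\omega>0$.
For almost every $y$, a single index $i$ attains the maximum, and then
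\begin{equation}\label{eq:gradient}
\|\nabla\rho(y)\|^2=c_i^2\leq\sqrt d,\qquad y^\top\nabla\rho(y)=\rho(y)+c_ib_i\leq\rho(y)+\sqrt d.
\end{equation}
The first inequality is an equality at near indices, and the second is an equality at far indices.

\emph{Proof of \eqref{eq:dilate}.}
Since $c_ib_i\leq\sqrt d$,
\[
\rho(\kappa y)\leq\kappa\rho(y)+(\kappa-1)\sqrt d\leq\rho(y)+(\kappa-1)\{\rho(y)_++\sqrt d\}.
\]
The Gaussian Poincar\'e inequality gives $\Var\{\rho(Z)_+\}\leq\sqrt d$.
Because $\rho(Z)_+\leq1$ with probability $\omega$, it follows that $\E\rho(Z)_+\leq1+d^{1/4}/\sqrt\omega$.
These bounds give \eqref{eq:dilate}.

\emph{Proof of \eqref{eq:anti}.}
Let $\chi$ vanish outside $[-\delta,1]$, equal one at $\delta$, and be continuous and linear on $[-\delta,\delta]$ and on $[\delta,1]$.
Its slope is $1/(2\delta)$ on the first interval and lies in $[-2,0]$ on the second.
Let $f(y)$ be $\chi(\rho(y))$ times the density of $Z$.
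A convex function has a nonnegative distributional Laplacian, so $\int\nabla\rho^\top\nabla f\leq0$.
Also, $\int\operatorname{div}\{yf(y)\}\,dy=0$.
With $\rho$ and $\nabla\rho$ evaluated at $Z$, these two facts read
\begin{align}
\E\{\chi'(\rho)\|\nabla\rho\|^2\}&\leq\E\{\chi(\rho)\,Z^\top\nabla\rho\},\label{eq:parts1}\\
\E\{\chi'(\rho)\,Z^\top\nabla\rho\}&=\E\{\chi(\rho)(\|Z\|^2-d)\}\leq\sqrt{2d\omega},\label{eq:parts2}
\end{align}
where the last step is the Cauchy--Schwarz inequality.

Let $\pi_1$ and $\pi_2$ be the probabilities that $|\rho(Z)|\leq\delta$ with a near and a far maximizing index, respectively.
By \eqref{eq:gradient} and \eqref{eq:parts1},
\[
\frac{\sqrt d\,\pi_1}{2\delta}-2\sqrt d\,\omega\leq(1+\sqrt d)\,\omega,
\]
so $\pi_1\leq8\delta\omega$.

Put $\beta=\max_i(-b_i)_+$.
If $\beta>0$, then $\{\rho\leq1\}$ lies in a half-space of Gaussian measure $\Phi(1-\beta)$.
Hence $\beta\sqrt\omega\leq C$ in all cases.
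On $\{|\rho|\leq\delta\}$, the quantity $Z^\top\nabla\rho$ is at least $\sqrt d/2$ at a far index and at least $-1/2-d^{1/4}\beta$ at a near index.
Thus \eqref{eq:gradient} and \eqref{eq:parts2} give
\[
\frac{\sqrt d\,\pi_2}{4\delta}\leq\sqrt{2d\omega}+\frac{\pi_1}{2\delta}\Big(\frac12+d^{1/4}\beta\Big)+2(1+\sqrt d)\,\omega\leq C\sqrt{d\omega}.
\]
Therefore $\pi_1+\pi_2\leq C\delta\sqrt\omega$.
\end{proof}

\end{document}
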